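# Identification from Combined Data with Formal Privacy Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Variables that an economist needs to study jointly often sit in two confidential files, held by different curators and connected only by imperfect identifiers. We ask when their joint distribution is identified if each curator must guarantee differential privacy. We work in a Poisson sampling model with known marginal distributions. The identifiers have an arbitrary known joint distribution on finite sets and are independent of the variables. At every identifier value, at least a fixed fraction of the records have no counterpart in the other file. The privacy parameter $\varepsilon$ is fixed and $\delta\le N^{-2}$, where $N$ is the expected number of records.

We obtain necessary and sufficient conditions in terms of two explicit measures of the information in the identifiers. Separate releases by the curators can identify the association between the files if and only if the first measure diverges. An interactive protocol with any number of rounds can do so if and only if the second diverges, and two messages then attain the optimal rate. The negative results cover every mechanism. The positive results hold with $\delta=0$ and use a new mechanism.

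The same conditions govern regression discontinuity effects and average treatment effects when a bounded outcome is held apart from the other variables. Differential privacy can therefore destroy identification of a parameter that one trusted curator could estimate privately. The ability to link individual records is neither necessary nor sufficient to prevent this.

**JEL Classification:** C13, C14, C21, C81.

**Keywords:** Differential privacy; identification; data combination; record linkage; regression discontinuity; average treatment effect.

## 1 Introduction

Much empirical evidence in Economics comes from joining files. A tax authority records earnings, another agency records who took part in a program, and the parameter of interest depends on both. Without a connection between the files, such a parameter can usually only be bounded [21]. Names, addresses and similar identifiers supply the connection. They are also the most sensitive part of the data, and the two agencies may be barred from sharing them.

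Komarova, Nekipelov and Yakovlev [14] treat identification from combined data as a property of a limit of finite-sample experiments. They show that $k$-anonymity can be incompatible with it. Komarova and Nekipelov [13] bring this view to differential privacy [6] for a single file. They find that regression discontinuity and treatment effect estimators lose consistency when perturbed by noise calibrated to their global sensitivity.

These findings raise the question of whether differential privacy itself can remove identification, whichever mechanism is used. For one i.i.d. file, a bounded parameter and fixed $\varepsilon$, it cannot: subsample-and-aggregate [19, 22] turns a consistent estimator into a consistent private one. That argument fails for combined data, because nobody holds both files. We show that in this setting identification can be lost, and we determine when.

We call the curators A and B. In a *protocol* they publish finitely many messages. Each message depends on the sender's file and private randomness, on earlier messages, and on public randomness. The list of messages is the *transcript*. A protocol consists of *separate releases* if each curator publishes one message without seeing the other's.

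**DEFINITION 1** (Two-party differential privacy, cf. [16]). *A protocol is $(\varepsilon,\delta)$-private if, for every value of the public randomness, the following holds. Whenever $Q$ and $Q'$ are the laws of the transcript for two pairs of files that differ by adding or deleting one record in one file, $Q(E)\le e^{\varepsilon}Q'(E)+\delta$ for all events $E$.*

This guarantee is information-theoretic. Cryptographic protocols can imitate a trusted curator under a weaker, computational guarantee [10], and we do not consider them.

Our main result, Theorem 1, gives one criterion for separate releases and one for general protocols. It holds in the sampling model of Assumption 1, for fixed $\varepsilon$ and $\delta\le N^{-2}$. The joint distribution of the identifiers must be known, but it may have any form and may change arbitrarily with $N$.

Two strands of earlier work are closest. The first studies two-party privacy when the rows of the files are already aligned. McGregor et al. [16] prove that a private inner product of two $n$-bit vectors has error at least of order $\sqrt n$, up to a logarithm. Recent papers study regression [1] and covariance estimation [23] in the aligned setting. Hadar et al. [9] show that one-way communication is optimal for estimating the correlation of aligned binary or Gaussian pairs under a limit on the number of bits. Private sketches [12] can be compared when the curators share exact keys.

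The second strand is the broken sample problem, in which the alignment is unknown and there is no privacy constraint [2]. Jiao, Wu and Xu [11] give sharp conditions for detecting dependence between such files, in terms of the $\chi^2$-information and the maximal correlation. We are not aware of an earlier characterization for private, unaligned files with general noisy identifiers. In that case there are no independent coordinates over which the bounds for aligned data could be tensorized.

Our proofs borrow several ideas. The lower bound uses information bounds in the spirit of [3]. It also averages over a randomly revealed part of the data, as in the pinning arguments of [7, 18]. The mechanism combines the exponential mechanism [17] with a matrix barrier of the kind used in [4]. It completes the sampling noise to an exact Gaussian, a device also used in private sampling [8]. A different way to imitate Gaussian noise under pure privacy appears in [23].

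Section 2 presents the framework, the results, the mechanism and two examples. Section 3 treats regression discontinuity designs and average treatment effects. Section 4 concludes. Proofs are in the Appendix.

## 2 Identification with separate curators

### 2.1 Preliminaries

A record of A is a pair $(U,Y)$ and a record of B is a pair $(V,X)$. The identifiers $U$ and $V$ take values in finite sets $\mathcal U$ and $\mathcal V$ of any size. We begin with attributes $Y,X\in\{-1,1\}$ and the parameter $\theta=\mathbb E[YX]\in[-1,1]$. Section 3 reduces general attributes to this case.

Let $n_A(u)>0$ and $n_B(v)>0$ be the expected numbers of records with each identifier. Let $\Lambda(u,v)\ge0$ be the expected number of *linked* individuals, who appear as $u$ in A and as $v$ in B. Write $\Lambda_A$ and $\Lambda_B$ for the row and column sums of $\Lambda$. Put

$$m=\sum_{u,v}\Lambda(u,v),\qquad N_A=\sum_u n_A(u),\qquad N_B=\sum_v n_B(v),\qquad N=N_A+N_B .$$

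We consider a sequence of designs $(\Lambda,n_A,n_B)$ with $N\to\infty$.

**ASSUMPTION 1.** *The design is known, and:*

*(i) The numbers of individuals of each type are independent Poisson variables. Linked individuals with records $(u,y)$ and $(v,x)$ have mean $\Lambda(u,v)(1+\theta yx)/4$. Individuals only in A with record $(u,y)$ have mean $(n_A(u)-\Lambda_A(u))/2$, and likewise for B.*

*(ii) For a fixed $\kappa>0$, $\Lambda_A\le(1-\kappa)n_A$ and $\Lambda_B\le(1-\kappa)n_B$.*

Each curator sees only its own unordered file, $S_A$ or $S_B$. The law of either file alone does not depend on $\theta$. Part (ii) holds, for example, when the files are independent samples from a population with sampling fractions bounded away from one.

In [13], identification means that the weak limit of the private estimators is the point $\theta$. We ask whether the curators have any publicly announced procedure with this property.

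**DEFINITION 2.** *The parameter is identified by a class of protocols if there is a sequence of protocols in the class, and of estimators based on their transcripts, with $\hat\theta\to\theta$ in probability for every $\theta$.*

### 2.2 Formal framework and main results

Suppose that A summarizes its file by $\sum_iY_i\varphi(U_i)$ for a vector of features $\varphi$, and that B does the same with features $\psi$. The cross-covariance of the two summaries is $\theta\sum_{u,v}\Lambda(u,v)\varphi(u)\psi(v)^\top$. Sampling noise limits the covariance of the features, and privacy limits their length.

**DEFINITION 3** (Linkage information). *For $a\in(0,\infty]$, let $\mathcal F_A(a)$ be the set of maps $\varphi:\mathcal U\to\mathbb R^d$, with $d$ arbitrary, such that*

$$\sum_u n_A(u)\varphi(u)\varphi(u)^\top\preceq \mathrm{Id},\qquad \max_u\|\varphi(u)\|\le a .$$

*Define $\mathcal F_B(b)$ in the same way. With $\|\cdot\|_F$ the Frobenius norm, put*

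$$\mathcal I(a,b)=\sup_{\varphi\in\mathcal F_A(a),\ \psi\in\mathcal F_B(b)}\Big\|\sum_{u,v}\Lambda(u,v)\varphi(u)\psi(v)^\top\Big\|_F^2,$$

$$\mathcal I^{\rm sep}=\mathcal I(1,1),\qquad \mathcal I^{\rm int}=\max\{\mathcal I(1,\infty),\,\mathcal I(\infty,1)\}.$$

Let $K(u,v)=\Lambda(u,v)/\sqrt{n_A(u)n_B(v)}$. Passing to the Gram matrices of $\sqrt{n_A}\,\varphi$ and $\sqrt{n_B}\,\psi$ gives

$$\mathcal I(a,b)=\max\ \operatorname{tr}(C_AKC_BK^\top),\tag{2.1}$$

where $0\preceq C_A,C_B\preceq\mathrm{Id}$, $C_A(u,u)\le a^2n_A(u)$ and $C_B(v,v)\le b^2n_B(v)$. In particular, the supremum is attained. When $b=\infty$ we can take $C_B=\mathrm{Id}$. So $\mathcal I(a,\infty)$ is the value of a semidefinite program, and

$$\mathcal I(a,\infty)=\max_{\varphi\in\mathcal F_A(a)}\sum_v\frac{1}{n_B(v)}\Big\|\sum_u\Lambda(u,v)\varphi(u)\Big\|^2 .\tag{2.2}$$

**THEOREM 1.** *Let Assumption 1 hold. Fix $\varepsilon>0$ and let $0\le\delta_N\le N^{-2}$.*

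*(i) The parameter $\theta$ is identified by $(\varepsilon,\delta_N)$-private separate releases if and only if $\mathcal I^{\rm sep}\to\infty$.*

*(ii) It is identified by $(\varepsilon,\delta_N)$-private protocols, with no bound on the number of rounds, if and only if $\mathcal I^{\rm int}\to\infty$. In that case two messages suffice.*

*In both parts, sufficiency holds with $\delta_N=0$ and without Assumption 1(ii).*

Neither criterion depends on $\varepsilon$. When identification fails, a larger fixed privacy budget cannot restore it. Necessity follows from a finite-sample bound.

**THEOREM 2.** *Let Assumption 1 hold, with $N\ge1$ and $\delta\le N^{-2}$. Let $Q_\theta$ be the law of the transcript of an $(\varepsilon,\delta)$-private protocol. Then*

$$\mathrm{TV}(Q_\theta,Q_{\theta'})\le C\,|\theta-\theta'|\,(\mathcal I^{\rm int}+N^2\delta)^{1/2},$$

*where $C$ depends only on $\varepsilon$ and $\kappa$. For separate releases, $\mathcal I^{\rm int}$ can be replaced by $\mathcal I^{\rm sep}$.*

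This bound restricts all the weak limits that private estimators can have.

**COROLLARY 1.** *In the setting of Theorem 1, suppose that the relevant linkage information is bounded along a subsequence. Along it, any sequence of private estimators is consistent for at most finitely many values of $\theta$. If the information and $N^2\delta_N$ tend to zero, a weak limit under one value of $\theta$ is also the weak limit under every other value.*

The same quantities determine rates. Let $r^*$ be the infimum of those $r$ for which some protocol in the class and some estimator satisfy $\sup_\theta\mathbb P_\theta(|\hat\theta-\theta|>r)\le1/4$. A release is $\varepsilon^2/2$-zCDP [5] if its laws on neighboring files have Rényi divergence of order $k$ at most $k\varepsilon^2/2$, for every $k>1$.

**THEOREM 3.** *Let Assumption 1 hold, with $N\ge1$.*

*(i) For $(\varepsilon,\delta)$-private protocols with $0\le\delta\le N^{-2}$, we have $r^*\asymp(1+\mathcal I^{\rm int})^{-1/2}$, with constants depending on $\varepsilon$ and $\kappa$. Two messages attain this rate.*

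*(ii) For separate $\varepsilon^2/2$-zCDP releases with $0<\varepsilon\le1$, we have $r^*\asymp(1+\mathcal I(\varepsilon,\varepsilon))^{-1/2}$, with constants depending only on $\kappa$.*

### 2.3 A mechanism that attains the criteria

The optimal features can have very high dimension, and Definition 3 bounds only their Euclidean length. The usual Laplace mechanism is then too noisy. The usual Gaussian mechanism requires $\delta>0$ and loses logarithmic factors, which is enough to miss the criteria. We construct a mechanism that avoids both problems.

Let $q=\min(\varepsilon,1)/6$ and $\varphi_i=\varphi(U_i)$. For a subset $R$ of the records in the file, put

$$G_R=\mathrm{Id}-\sum_{i\in R}\varphi_i\varphi_i^\top,\qquad W(R)=q^{|R|}\,(\det G_R)^2\,\mathbf 1\{G_R\succ0\}.$$

The curator draws $R$ with probability proportional to $W(R)$ and keeps it secret. It then publishes

$$Z=\sum_{i\in R}Y_i|g_i|\,\varphi_i+G_R^{1/2}g_0,\tag{2.3}$$

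where the scalars $g_i$ and the vector $g_0$ are independent standard normal.

If the weights $Y_i|g_i|$ were replaced by $g_i$, then $Z$ would be standard normal whatever the identifiers. A half-normal density is at most twice the normal density, and this limits what one record can reveal. The determinant prevents the selected records from using up the available variance.

**LEMMA 1.** *For every $\varphi$, the release $Z$ is $(\varepsilon,0)$-private. It remains so if the curator also publishes $\sum_{i\in R}c(U_i)+\mathrm{Lap}(1)$, for any function $c$ with $|c|\le1$.*

Here $\mathrm{Lap}(b)$ denotes independent Laplace noise with scale $b$.

**Proposition 1.** *Let Assumption 1(i) hold. The following bounds are uniform in $\theta$, with $C$ depending only on $\varepsilon$.*

*(a) If $\mathcal I^{\rm sep}\ge32$, two separate releases of the form (2.3) give an estimator with $\mathbb E(\hat\theta-\theta)^2\le C(\mathcal I^{\rm sep})^{-1/5}$.*

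*(b) Write $\mathcal I=\mathcal I^{\rm int}$ and let $\mathcal I^{-1/2}\le\tau\le1/2$. Some $(\varepsilon,0)$-private protocol with two messages satisfies, for all $r>0$,*

$$\mathbb P(|\hat\theta-\theta|>r)\le C\Big(\tau+\frac1{\tau^2\mathcal I}+\frac1{r\tau\sqrt{\mathcal I}}\Big).$$

### 2.4 Illustration of the criteria

For comparison, we record a simple sufficient condition for a trusted curator who holds both files. It is a variant of the $\chi^2$ condition for broken samples [2, 11].

**Proposition 2.** *Let Assumption 1(i) hold, and suppose that*

$$\mathcal I^0=\sum_{u,v}\frac{\Lambda(u,v)^2}{n_A(u)n_B(v)+\Lambda(u,v)}\to\infty .$$

*Then a trusted curator has a consistent $(\varepsilon,0)$-private estimator of $\theta$, for every fixed $\varepsilon>0$.*

Our criteria have a closed form when identifiers are recorded with additive errors.

**Proposition 3.** *Let $\mathcal U=\mathcal V$ be a finite abelian group, let $n_A$ and $n_B$ be constant, and let $1\le N_A\le N_B$. Suppose that $\Lambda(u,v)=m\,\omega(v-u)/|\mathcal U|$ for a probability mass function $\omega$. Let $1=\lambda_1\ge\lambda_2\ge\cdots$ be the moduli of the Fourier coefficients of $\omega$, followed by zeros. Then, up to universal constants,*

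$$\mathcal I^{\rm sep}\asymp\frac{m^2}{N_AN_B}\sum_{k\le N_A}\lambda_k^2,\qquad \mathcal I^{\rm int}\asymp\frac{m^2}{N_AN_B}\sum_{k\le N_B}\lambda_k^2 .$$

**EXAMPLE 1** (Exact identifiers). Let $\omega$ be a point mass, $|\mathcal U|\ge N_AN_B$ and $1\le m\le(1-\kappa)N_A$. Then

$$\mathcal I^0\asymp m,\qquad \mathcal I^{\rm int}\asymp m^2/N_A,\qquad \mathcal I^{\rm sep}\asymp m^2/N_B .$$

A trusted curator needs only $m\to\infty$. Curators who can reply to each other need $m\gg\sqrt{N_A}$, the counterpart of the square-root barrier in [16]. Separate releases need $m\gg\sqrt{N_B}$. In particular, a survey of size $O(\sqrt{N_B})$ cannot be combined with a register of size $N_B$ through separate releases.

**EXAMPLE 2** (Linking and identification). Let the identifiers be strings of $d$ bits, with each bit flipped independently with probability $(1-\varrho)/2$, where $0\le\varrho\le1$. Let $N_A=N_B=2m$. The Fourier coefficients are $\varrho^j$, with multiplicity $\binom dj$. Hence

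$$1+\varrho^2\min(d,2m-1)\ \le\ \sum_{k\le2m}\lambda_k^2\ \le\ \min\{(1+\varrho^2)^d,\ 1+2m\varrho^2\}.$$

In both regimes, $\theta$ is therefore identified if and only if $\varrho^2\min(d,m)\to\infty$.

Take $d=m^2$ and $\varrho^2=1/m$. By Hoeffding's inequality and a union bound, thresholding Hamming distances recovers *every* link from the raw files with probability tending to one. Yet no private protocol identifies $\theta$.

Now take $d=m$ and $\varrho^2=(\log\log m)/m$. Separate private releases identify $\theta$. Yet even from the raw files, the partner of a given linked record can be found only with vanishing probability. Indeed, it is hidden among about $m$ unlinked records, and the information about its position is $O(d\varrho^2+1)=o(\log m)$, so Fano's inequality applies.

## 3 Regression discontinuity design and average treatment effect

We now let A hold an outcome $Y\in[-1/2,1/2]$, while B holds a general attribute $X$. Attributes remain independent of identifiers. Their marginal laws $P_Y$ and $P_X$ are known and are the same for linked and unlinked individuals, and $\operatorname{Var}Y>0$. For linked individuals, the joint law of $(Y,X)$ is unknown. The rest of Assumption 1 is unchanged.

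In the sharp regression discontinuity design, $X$ is the running variable and $c$ is the cutoff. We assume that $P_X$ gives positive probability to $[c-h,c)$ and $[c,c+h)$ for all $h>0$. The model consists of all joint laws with the given marginals for which

$$\theta_{RD}=\lim_{x\downarrow c}\mathbb E[Y\mid X=x]-\lim_{x\uparrow c}\mathbb E[Y\mid X=x]$$

is defined.

For the average treatment effect under unconfoundedness, $X=(D,X_0)$ contains the treatment and the covariates. We assume only that $0<P(X_0)<1$, where $P(X_0)=\mathbb P(D=1\mid X_0)$. The model consists of all joint laws with the given marginals, and

$$\theta_{ATE}=\mathbb E\big[\mathbb E[Y\mid D=1,X_0]-\mathbb E[Y\mid D=0,X_0]\big].$$

**THEOREM 4.** *Under these assumptions, fix $\varepsilon>0$ and let $0\le\delta_N\le N^{-2}$. Each of $\theta_{RD}$ and $\theta_{ATE}$ is identified by $(\varepsilon,\delta_N)$-private separate releases if and only if $\mathcal I^{\rm sep}\to\infty$. Each is identified by general $(\varepsilon,\delta_N)$-private protocols if and only if $\mathcal I^{\rm int}\to\infty$.*

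Thus the local nature of the discontinuity and the presence of extreme propensity weights have no bearing on identification here. It is decided by the design of the two files.

## 4 Conclusion

For two files held by separate curators, we have characterized when differential privacy is compatible with identification. The answer depends on the information in the identifiers and on whether one curator may reply to the other. It does not depend on further rounds of communication or on the fixed value of $\varepsilon$.

Several questions remain. Our positive results use a known design and known marginals, and we do not claim that the mechanism is computationally efficient. Our negative results use unlinked records in both files, so they do not cover nested files. We do not treat identifiers that are correlated with the attributes. For separate releases with $\delta=0$, the condition for identification is exact, but the rate in Proposition 1(a) does not match the lower bound implied by Theorem 2.

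## 5 Appendix

We use Mecke's formula [15, Chapter 4]. For a Poisson process $\xi$ with means $\mu$ on a finite set, it states that

$$\mathbb E\sum_{z\in\xi}f(z,\xi-z)=\sum_z\mu(z)\,\mathbb Ef(z,\xi).$$

We also use its version for ordered pairs of distinct points.

### 5.1 Proof of the lower bound in section 2

**Proof of Theorem 2.** The constants $C$ depend only on $\varepsilon$ and $\kappa$. We condition on the public randomness throughout.

*Step 1: reduction.* There are countably many files, so the laws of each message given the earlier ones have a common dominating kernel. Each message uses only one file. The transcript $t$ therefore has a density of the form $A_t(S_A)B_t(S_B)$, with respect to a measure that we write as $dt$.

Let $D_zF(S)=F(S+z)-F(S)$. For bounded $F$, the derivative of $\mathbb EF(\xi)$ in the Poisson mean at $z$ is $\mathbb ED_zF(\xi)$. Apply this to the linked individuals and use $\sum_yy=\sum_xx=0$. For every event $E$,

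$$\frac{d}{d\theta}Q_\theta(E)=\sum_{y,x}\frac{yx}4\int_E\sum_{u,v}\Lambda(u,v)\,\mathbb E\big[D_{(u,y)}A_t(S_A)\,D_{(v,x)}B_t(S_B)\big]\,dt.\tag{5.1}$$

Fix $y$ and $x$, and put $\mu=\kappa n_A/4$ and $\nu=\kappa n_B/4$. By Assumption 1(ii), the unlinked records of A with attribute $y$ contain an independent Poisson process with means $2\mu$. Realize it as $\eta_2$, where $(\eta_s)_{0\le s\le2}$ gains points at the rates $\mu(u)$. Define $(\zeta_s)$ for B in the same way, with attribute $x$ and rates $\nu$.

Condition on all other records, so that $A_t$ and $B_t$ become functions of $\eta_2$ and $\zeta_2$. For $s\in[0,1]$ and a fixed configuration $\eta$, put $F_s(\eta)=\mathbb EA_t(\eta+\eta_2-\eta_s)$. Define

$$\rho(u)=\frac{F_s(\eta_s+u)}{F_s(\eta_s)},\qquad \gamma(u,u')=\frac{F_s(\eta_s+u+u')}{F_s(\eta_s)},\qquad \alpha=\rho-1,\qquad J=\gamma-\rho\rho^\top .$$

If $F_s$ vanishes at a configuration, it vanishes at all larger ones, so no mass is lost in forming these ratios. The same objects are defined for B. We use subscripts $A$ and $B$ when both occur.

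Let $\mathbb E_s$ denote expectation over $(\eta_s,\zeta_s,t)$. By (5.1) and Jensen's inequality, it suffices to prove

$$\int_0^1\mathbb E_s|\alpha_A^\top\Lambda\alpha_B|\,ds\le C(\mathcal I+N^2\delta)^{1/2}\tag{5.2}$$

for the relevant $\mathcal I$, uniformly in the conditioning.

Write $\|h\|_B^2=\sum_vh(v)^2/\nu(v)$ and $\|h\|_A^2=\sum_uh(u)^2/\mu(u)$. Since $\Lambda_A\le C\mu$ and $\Lambda_B\le C\nu$,

$$|\Lambda^\top f(v)|\le C\nu(v)\max|f|,\qquad |\langle\Lambda^\top f,\Lambda^\top g\rangle_B|\le C\max|f|\sum_u\mu(u)|g(u)|.\tag{5.3}$$

*Step 2: posterior moments.* Let $\xi=\eta_2-\eta_s$ and $\ell=2-s\ge1$. By Mecke's formula, given $(\eta_s,\zeta_s,t)$, the vector $\xi$ has mean $\ell\mu(u)\rho(u)$ and covariance

$$\ell^2\mu(u)\mu(u')J(u,u')+\ell\mu(u)\rho(u)\mathbf 1\{u=u'\}.$$

Conditional expectation reduces variance, and a covariance matrix is positive semidefinite. These two facts give, for every vector $h$,

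$$\mathbb E_s\Big[\Big(\sum_u\mu h\alpha\Big)^2\,\Big|\,\eta_s,\zeta_s\Big]\le\sum_u\mu h^2,\qquad h^\top Jh\ge-\sum_u\frac{\rho h^2}{\mu}.\tag{5.4}$$

The second inequality holds almost surely for all $h$ at once.

Next, $(J+\alpha\alpha^\top)(u,u')=D_uD_{u'}F_s/F_s$. Also $\int F^A_s(\eta)F^B_s(\zeta)\,dt=1$ for all $\eta$ and $\zeta$. Taking two differences in each argument gives

$$\mathbb E_s\big[(J_A+\alpha_A\alpha_A^\top)(u,u')\,(J_B+\alpha_B\alpha_B^\top)(v,v')\big]=0 .\tag{5.5}$$

This identity holds for any number of rounds.

*Step 3: truncation.* Let $L=2e^\varepsilon$. Choose a $C^1$ function $\chi$ with $\chi(r)=r$ on $[0,L]$, $0\le\chi'\le1$, and $\chi'=0$ on $[2L,\infty)$. Call a pair $(u,u')$ *regular* if

$$\rho(u),\rho(u')\le L\quad\text{and}\quad\gamma(u,u')\le L\min\{\rho(u),\rho(u')\}.$$

Put $\tilde\alpha=\chi(\rho)-1$ and $\tilde J=J\,\mathbf 1\{\text{regular}\}$. Both are bounded by $C$. When $\delta=0$, all pairs are regular almost surely and all the remainders below vanish.

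Given $(\eta_s,\zeta_s)$, consider the laws of $t$ with at most two records added to each file. Their likelihood ratios against the original law are products of one of $1,\rho_A,\gamma_A$ with one of $1,\rho_B,\gamma_B$. Laws that differ by one added record satisfy the privacy inequality.

If one such law has density at least $2e^\varepsilon$ times that of a neighbor on an event, then the neighbor gives the event probability at most $\delta$. Applying the privacy inequality a bounded number of times, all these laws give the event probability at most $C\delta$. Hence, with $O$ the event that $(u,u')$ or $(v,v')$ is irregular,

$$\mathbb E_s\big[\big(1+\rho_A(u)+\rho_A(u')+\gamma_A(u,u')\big)\big(1+\rho_B(v)+\rho_B(v')+\gamma_B(v,v')\big)\mathbf 1_O\big]\le C\delta.\tag{5.6}$$

In particular,

$$\mathbb E_s|\alpha_A^\top\Lambda\alpha_B-\tilde\alpha_A^\top\Lambda\tilde\alpha_B|\le CN\delta.\tag{5.7}$$

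Let $E_A$ be the event $\{\sum_u\mu(\rho-\chi(\rho))\le1\}$, and define $E_B$ similarly. By (5.6) and Markov's inequality, each fails with probability at most $CN\delta$. On $E_A$, the Cauchy–Schwarz inequality gives

$$\Big(\sum_u\mu h\,(\rho-\chi(\rho))\Big)^2\le\sum_u\mu\rho h^2 .$$

The conditional mean of $\rho(u)$ is one. So the first inequality in (5.4) holds for $\tilde\alpha\mathbf 1_{E_A}$ with an extra factor of 4.

Given $(\eta_s,\zeta_s)$, regard the finitely many variables $\tilde\alpha(u)\mathbf 1_{E_A}$ as vectors in the $L^2$ space of the transcript. What we have shown is that a fixed positive multiple of this map belongs to $\mathcal F_A(1)$. Use (2.2) on $E_A$, and (5.3) on its complement, to get

$$\mathbb E_s\|\Lambda^\top\tilde\alpha_A\|_B^2\le C(\mathcal I(1,\infty)+N^2\delta).\tag{5.8}$$

The symmetric bound holds for $\Lambda\tilde\alpha_B$.

*Step 4: separate releases.* Given $(\eta_s,\zeta_s)$, the vectors $\tilde\alpha_A\mathbf 1_{E_A}$ and $\tilde\alpha_B\mathbf 1_{E_B}$ are independent. The conditional second moment of $\tilde\alpha_A^\top\Lambda\tilde\alpha_B\mathbf 1_{E_A\cap E_B}$ is thus a squared Frobenius norm as in Definition 3. It is at most $C\mathcal I(1,1)$.

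Outside $E_A\cap E_B$ the bilinear form is at most $CN$ in absolute value, which contributes $CN^2\delta$ to its first absolute moment. Together with (5.7) and $N^2\delta\le1$, this proves (5.2) with $\mathcal I=\mathcal I^{\rm sep}$.

*Step 5: general protocols.* By (5.6), replacing $J$ and $\alpha$ by $\tilde J$ and $\tilde\alpha$ changes (5.5) by at most $C\delta$. Multiply by $\Lambda(u,v)\Lambda(u',v')$ and sum. With $h=\Lambda^\top\tilde\alpha_A$ and $g=\Lambda\tilde\alpha_B$, we obtain

$$\mathbb E_s(\tilde\alpha_A^\top\Lambda\tilde\alpha_B)^2\le-\mathbb E_s\big[h^\top\tilde J_Bh+g^\top\tilde J_Ag+\operatorname{tr}(\tilde J_A\Lambda\tilde J_B\Lambda^\top)\big]+CN^2\delta.\tag{5.9}$$

Let $h_0=h\,\mathbf 1\{\rho_B\le L\}$. By (5.4), $-h_0^\top J_Bh_0\le L\|h\|_B^2$. The difference $h_0^\top J_Bh_0-h^\top\tilde J_Bh$ involves only irregular pairs at which both values of $\rho_B$ are at most $L$. By (5.3) and (5.6), its expected absolute value is at most $CN^2\delta$.

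So (5.8) bounds the contribution of the first term in (5.9) by $C(\mathcal I^{\rm int}+N^2\delta)$. The second term is symmetric. For the third, $2|ab|\le a^2+b^2$ gives

$$2|\operatorname{tr}(\tilde J_A\Lambda\tilde J_B\Lambda^\top)|\le\sum_u\mu(u)\|\Lambda^\top\tilde J_A(u,\cdot)\|_B^2+\sum_v\nu(v)\|\Lambda\tilde J_B(v,\cdot)\|_A^2 .$$

By symmetry and (5.7), it remains to prove

$$\int_0^1\mathbb E_s\sum_u\mu(u)\|\Lambda^\top\tilde J_A(u,\cdot)\|_B^2\,ds\le C(\mathcal I(1,\infty)+N^2\delta).\tag{5.10}$$

*Step 6: averaging over $s$.* Given $t$, the process $\eta_s$ is the Doob transform of the Poisson process by $F_s$. It is a Markov process that gains a point at $u$ at rate $\mu(u)\rho(u)$. At such a jump, the vector $\rho$ changes by $j_u=J(u,\cdot)/\rho(u)$. If $\rho(u)=0$, then $J(u,\cdot)=0$ and we put $j_u=0$.

Since $\partial_sF_s=-\sum_u\mu(u)D_uF_s$, between jumps we have

$$\partial_s\rho=-\sum_u\mu(u)J(u,\cdot)=-\sum_u\mu(u)\rho(u)j_u .$$

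Apply Dynkin's formula to the bounded function $\Psi(\rho)=\|\Lambda^\top(\chi(\rho)-1)\|_B^2$. With $\Delta_u=\chi(\rho+j_u)-\chi(\rho)$, and all operations taken coordinatewise,

$$\mathbb E_1\Psi-\mathbb E_0\Psi=\int_0^1\mathbb E_s\sum_u\mu(u)\rho(u)\Big[\|\Lambda^\top\Delta_u\|_B^2+2\big\langle\Lambda^\top\tilde\alpha,\ \Lambda^\top(\Delta_u-\chi'(\rho)j_u)\big\rangle_B\Big]ds.\tag{5.11}$$

For every $u'$,

$$\rho(u)\big(|\Delta_u(u')|+\chi'(\rho(u'))|j_u(u')|\big)\le C\big(\rho(u)+\gamma(u,u')\big).$$

This bound supplies the integrability needed for (5.11).

At a regular pair, both $\rho(u')$ and $\rho(u')+j_u(u')$ are at most $L$. Hence $\Delta_u(u')=j_u(u')=\chi'(\rho(u'))j_u(u')$. Only irregular pairs therefore enter the inner product in (5.11). By (5.3) and (5.6), its total contribution is at most $CN^2\delta$ in absolute value.

Finally, $\tilde J(u,\cdot)=0$ if $\rho(u)>L$. Otherwise $\tilde J(u,u')=\rho(u)\Delta_u(u')\mathbf 1\{(u,u')\text{ regular}\}$. In both cases (5.3) gives

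$$\|\Lambda^\top\tilde J(u,\cdot)\|_B^2\le2L\rho(u)\|\Lambda^\top\Delta_u\|_B^2+C\sum_{u'}\mu(u')\mathbf 1\{(u,u')\text{ irregular}\}.$$

By (5.11) and (5.6), the left side of (5.10) is at most $2L\,\mathbb E_1\Psi+CN^2\delta$. Now (5.8) with $s=1$ proves (5.10). ■

### 5.2 Proofs of the remaining results in section 2

**Proof of Lemma 1.** Let $f_R$ be the density of the output given $R$. Suppose that $G_{R+i}\succ0$. If the weight $Y_i|g_i|$ is replaced by a standard normal, the law of $Z$ given $R+i$ becomes its law given $R$, because $G_{R+i}+\varphi_i\varphi_i^\top=G_R$.

The density of $Y_i|g_i|$ is at most twice the standard normal density. The Laplace density changes by a factor of at most $e$. Hence $f_{R+i}\le2e\,f_R$. Also $W(R+i)\le qW(R)$.

The output has density $\sum_RW(R)f_R\big/\sum_RW(R)$. Adding a record multiplies the numerator by a factor in $[1,1+2eq]$, and the denominator by a factor in $[1,1+q]$. Both upper limits are at most $e^\varepsilon$. ■

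The next three lemmas control the accuracy of the mechanism.

**LEMMA 2.** *Suppose that independent units $i$ carry a variable $\xi_i$, a variable $\xi_i'$, or both. Let these be centered with unit variance, with $\mathbb E\xi_i^2\xi_i'^2\le1$ when both are present. Then $\operatorname{Var}(\sum_{i,j}B_{ij}\xi_i\xi_j')\le2\|B\|_F^2$.*

**Proof.** The centered diagonal terms and the terms $B_{ij}\xi_i\xi_j'+B_{ji}\xi_j\xi_i'$, for $i<j$, are mutually uncorrelated. Their variances are at most $B_{ii}^2$ and $2(B_{ij}^2+B_{ji}^2)$, respectively. ■

Put $p=q/(1+q)$. Add to the file $S_A$ one record with identifier $u$, and let $p(u)$ be the probability that it is selected, given $S_A$. Define $p(u,u')$ as the probability that two added records are both selected.

**LEMMA 3.** *Let $\varphi\in\tau\mathcal F_A(1)$ with $\tau\le1/2$. Then $e(u)=1-p(u)/p$ and $e(u,u')=1-p(u,u')/p^2$ lie in $[0,1]$, and*

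$$\mathbb Ee(u)\le4\tau^2,\qquad \mathbb Ee(u,u')\le8\tau^2 .$$

**Proof.** Write $M_R=G_R^{-1}$ and $r_u=\varphi(u)^\top M_R\varphi(u)$. Then $W(R+u)=qW(R)(1-r_u)_+^2$. When $r_u<1$, we also have $M_{R+u}\varphi(u)=M_R\varphi(u)/(1-r_u)$. Consequently,

$$W(R+u)\,M_{R+u}\varphi(u)\varphi(u)^\top M_{R+u}\preceq qW(R)\,M_R\varphi(u)\varphi(u)^\top M_R ,$$

where terms with zero weight are read as zero.

Let $M=M_R$ for the selected set. We have $M^2-M=\sum_{i\in R}M\varphi_i\varphi_i^\top M$. Apply Mecke's formula to the file. Since adding a record can only increase $\sum_RW(R)$, the last display gives

$$\mathbb E(M^2-M)\preceq q\,\mathbb E\Big[M\sum_un_A(u)\varphi(u)\varphi(u)^\top M\Big]\preceq q\tau^2\,\mathbb EM^2 .$$

These expectations are finite, because $W(R)\|M_R\|^2\le q^{|R|}$ and $W(\emptyset)=1$. Using $M\preceq(\mathrm{Id}+M^2)/2$ and $q\tau^2\le1/4$, we obtain $\mathbb EM^2\preceq2\,\mathrm{Id}$. Hence $\mathbb EM\preceq2\,\mathrm{Id}$ and $\mathbb Er_u\le2\tau^2$.

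Given the selection of the other records, a record is selected with probability at most $p$. So $p(u)\le p$ and $p(u,u')\le p^2$. Adding one or two records multiplies $\sum_RW(R)$ by at most $1+q$ or $(1+q)^2$. Therefore

$$\frac{p(u)}p\ge\mathbb E\big[(1-r_u)_+^2\mid S_A\big],\qquad \frac{p(u,u')}{p^2}\ge\mathbb E\big[(1-r_u-r_{u'})_+^2\mid S_A\big].$$

The second bound uses $\det(\mathrm{Id}-B)\ge1-\operatorname{tr}B$ for a positive semidefinite $2\times2$ matrix $B$ with trace below one. The inequality $(1-r)_+^2\ge1-2r$ completes the proof. ■

**LEMMA 4.** *Let A select $R_A$ as in Lemma 3. Let B either select $R_B$ independently in the same way, in which case put $p_B=p$, or keep its whole file, in which case put $p_B=1$. Suppose that $w(u,v)$ satisfies $\sum\Lambda w=\sigma>0$, $\sum\Lambda w^2\le1$, and*

$$\Big|\sum_{u,v}\Lambda(u,v)w(u,v)f(u)g(v)\Big|\le\sigma\quad\text{whenever }|f|,|g|\le1 .$$

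*Let $\Xi$ be the sum of $w(U_i,V_i)$ over linked individuals selected by both curators, and put $\bar\sigma=p\,p_B\,\sigma$. Then $\mathbb E(\Xi-\bar\sigma)^2\le1+40\tau\bar\sigma^2$.*

**Proof.** Let $H=\Lambda w$, entrywise. We use the factorization form of Grothendieck's theorem [20, Section 2], whose constant is below 2. Under our hypothesis it gives probability vectors $\varpi_A$ and $\varpi_B$ such that

$$|f^\top Hg|\le2\sigma\|f\|_{L^2(\varpi_A)}\|g\|_{L^2(\varpi_B)}\quad\text{for all }f,g .$$

Operator norms multiply under tensor products. So $H\otimes H$ satisfies the same bound for the product measures, with constant $4\sigma^2$.

Let $e_A$ and $e_B$ be as in Lemma 3, with $e_B=0$ if B keeps its whole file. Mecke's formula for the linked individuals gives

$$\mathbb E\Xi=p\,p_B\,\mathbb E\big[(1-e_A)^\top H(1-e_B)\big].$$

Write $(1-e_A)(1-e_B)=1-e_A(1-e_B)-e_B$. Lemma 3 and $e^2\le e$ give $\mathbb E\|e\|_{L^2(\varpi)}\le2\tau$. Hence $|\mathbb E\Xi-\bar\sigma|\le8\tau\bar\sigma$.

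The diagonal terms of $\mathbb E\Xi^2$ sum to at most $\sum\Lambda w^2\le1$. For the other terms, use the two-point formula and the same expansion with $H\otimes H$. They sum to at most $\bar\sigma^2(1+8\sqrt8\,\tau)$. Thus

$$\mathbb E(\Xi-\bar\sigma)^2\le1+(8\sqrt8+16)\tau\bar\sigma^2\le1+40\tau\bar\sigma^2 .\qquad\blacksquare$$

**Proof of Proposition 1.** Let $\mathcal G$ be generated by the identifiers, the links and the selections. The attributes are independent of $\mathcal G$. Given $\mathcal G$, a release (2.3) equals $\Phi^\top\xi$, where $\Phi^\top\Phi=\mathrm{Id}$ and $\xi=((Y_i|g_i|)_{i\in R},g_0)$ is standard normal.

(a) Take features that attain $\mathcal I=\mathcal I^{\rm sep}$, and multiply them by $\tau=\mathcal I^{-1/5}$ to obtain $\varphi$ and $\psi$. Put

$$\sigma=\tau^2\sqrt{\mathcal I},\qquad \Gamma=\sigma^{-1}\sum_{u,v}\Lambda(u,v)\varphi(u)\psi(v)^\top,\qquad w(u,v)=\varphi(u)^\top\Gamma\psi(v).$$

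Then $\|\Gamma\|_F=1$, $\sum\Lambda w=\sigma$, and $\sum\Lambda w^2\le\tau^2\sum_vn_B\|\Gamma\psi\|^2\le\tau^4$. Multiplying a feature map by a function bounded by one preserves membership in $\mathcal F_A(1)$ or $\mathcal F_B(1)$. So the last hypothesis of Lemma 4 follows from the definition of $\mathcal I$.

The curators publish $Z_A$ and $Z_B$, and the researcher computes $T=Z_A^\top\Gamma Z_B$. We have $\mathbb E[T\mid\mathcal G]=(2/\pi)\theta\,\Xi$. Lemma 2 gives $\operatorname{Var}(T\mid\mathcal G)\le2$. By Lemma 4, the estimator $\hat\theta=\pi T/(2\bar\sigma)$ has mean squared error at most

$$C(\bar\sigma^{-2}+\tau)\le C\mathcal I^{-1/5}.$$

(b) By symmetry, suppose that $\mathcal I=\mathcal I(1,\infty)$. Let $\varphi$ be $\tau$ times a maximizer in (2.2). Put

$$k(v)=\frac{\sum_u\Lambda(u,v)\varphi(u)}{n_B(v)},\qquad \sigma^2=\sum_vn_B(v)\|k(v)\|^2=\tau^2\mathcal I\ge1,\qquad w(u,v)=\frac{\varphi(u)^\top k(v)}\sigma .$$

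Since $\|k\|\le\tau$, we have $|w|\le1$. Also $\sum\Lambda w=\sigma$ and $\sum\Lambda w^2\le\tau^2$. The last hypothesis of Lemma 4 follows from the Cauchy–Schwarz inequality and (2.2). We apply that lemma with $p_B=1$.

Let $c(u)=\sum_v\Lambda(u,v)w(u,v)/n_A(u)$, so that $|c|\le1$. Curator A publishes $Z$ and

$$\hat\Xi=\sum_{i\in R}c(U_i)+\mathrm{Lap}(1).$$

Curator B replies with

$$T=\sum_j\big[X_j\,Z^\top k(V_j)/\sigma\big]_{-1}^{1}+\mathrm{Lap}(1/\varepsilon),$$

where the brackets denote clipping to $[-1,1]$. The first message is private by Lemma 1. The second is a Laplace mechanism for each value of the first.

Let $T_0$ be the sum in $T$ without clipping or noise. Then $\mathbb E[T_0\mid\mathcal G]=\sqrt{2/\pi}\,\theta\,\Xi$. Lemma 2 gives $\mathbb E\operatorname{Var}(T_0\mid\mathcal G)\le2$. Since $(|z|-1)_+\le z^2/4$ and $Z$ is standard normal given $\mathcal G$, clipping changes the sum by at most $1/4$ in $L^1$.

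Given A's identifiers and $R$, the link status and partner of each record are independent across records. The conditional mean of $\Xi$ is $\sum_{i\in R}c(U_i)$. Hence $\mathbb E(\hat\Xi-\Xi)^2\le\sum\Lambda w^2+2\le3$. It follows that

$$\mathbb E\big|\sqrt{\pi/2}\,T-\theta\hat\Xi\big|\le C,\qquad \mathbb P(\hat\Xi<\bar\sigma/2)\le C(\bar\sigma^{-2}+\tau),$$

where the second bound uses Lemma 4 and Chebyshev's inequality. Take $\hat\theta=\sqrt{\pi/2}\,T/\hat\Xi$. Markov's inequality and $\bar\sigma=p\tau\sqrt{\mathcal I}$ give the claim. ■

**Proof of Theorem 1 and Corollary 1.** Sufficiency follows from Proposition 1, with $\tau=(\mathcal I^{\rm int})^{-1/4}$ in part (b).

If the information does not diverge, it is bounded along a subsequence. There Theorem 2 gives $\mathrm{TV}(Q_\theta,Q_{\theta'})\le C'|\theta-\theta'|$. Consistency at two distinct values forces this distance to tend to one. Such values are therefore at least $1/C'$ apart, and there are finitely many of them in $[-1,1]$. If the information and $N^2\delta_N$ tend to zero, the distance tends to zero for all $\theta$ and $\theta'$. ■

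**Proof of Theorem 3.** If $\mathrm{TV}(Q_\theta,Q_{\theta'})<1/2$, then $r^*$ cannot be attained below $|\theta-\theta'|/2$ by the protocol in question. So Theorem 2 gives the lower bound in (i). For the upper bound, use Proposition 1(b) with $\tau$ a small constant when $\mathcal I^{\rm int}$ is large, and $\hat\theta=0$ otherwise.

For (ii), zCDP and the joint convexity of the $\chi^2$-divergence give

$$\mathbb E_s[\alpha(u)^2\mid\eta_s,\zeta_s]\le e^{\varepsilon^2}-1\le2\varepsilon^2 .$$

Together with (5.4), this puts a multiple of $\alpha_A$, depending only on $\kappa$, in $\mathcal F_A(\varepsilon)$. The same holds for B. Steps 1 and 4 of the proof of Theorem 2, without truncation, yield

$$\mathrm{TV}(Q_\theta,Q_{\theta'})\le C|\theta-\theta'|\,\mathcal I(\varepsilon,\varepsilon)^{1/2}.$$

Conversely, take features attaining $\sigma^2=\mathcal I(\varepsilon,\varepsilon)$, and define $\Gamma$ and $w$ as in Proposition 1(a). Let $Z_A=\sum_iY_i\varphi(U_i)+g_0$, and similarly for B. These Gaussian mechanisms are $\varepsilon^2/2$-zCDP [5].

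The statistic $Z_A^\top\Gamma Z_B$ has mean $\theta\sigma$. Given the identifiers and links, apply Lemma 2. The expected squared Frobenius norm of the coefficients is at most

$$\sum(n_An_B+\Lambda)w^2+\sum_un_A\|\Gamma^\top\varphi\|^2+\sum_vn_B\|\Gamma\psi\|^2+1\le5 .$$

The conditional mean has variance at most $\sum\Lambda w^2\le1$. The total variance is thus at most 11, and Chebyshev's inequality completes the proof. ■

**Proof of Proposition 2.** Put $w=\Lambda/(n_An_B+\Lambda)$. The statistic $\sum_{i,j}Y_iX_jw(U_i,V_j)$ has mean $\theta\mathcal I^0$. By Lemma 2, its variance is at most $2\sum(n_An_B+\Lambda)w^2+\sum\Lambda w^2\le3\mathcal I^0$.

Assign every record independently to one of $k=\lceil(\mathcal I^0)^{1/4}\rceil$ groups. Within a group the design is $(\Lambda/k^2,n_A/k,n_B/k)$, whose information is $\mathcal I^0/k^2$. So each group gives an unbiased estimator with variance at most $3k^2/\mathcal I^0\to0$. Clip these estimators to $[-1,1]$, average them, and add $\mathrm{Lap}(2/(k\varepsilon))$. One record affects only one group, so the result is private. It is also consistent. ■

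**Proof of Proposition 3.** The singular values of $K$ are $m\lambda_k/\sqrt{N_AN_B}$. In (2.1) with $a=1$, we have $0\preceq C_A\preceq\mathrm{Id}$ and $\operatorname{tr}C_A\le N_A$. So the objective is at most $\operatorname{tr}(C_AKK^\top)$, which is at most the sum of the $\lceil N_A\rceil$ largest squared singular values. The same argument applies to B. This gives the upper bounds.

For $r\ge1$, choose a set of at most $r$ characters that is closed under conjugation and contains $\max(1,\lfloor r/2\rfloor)$ characters with the largest coefficients, or all characters if there are fewer. The projection $\Pi$ onto their span is real, commutes with $K$, and has constant diagonal at most $r/|\mathcal U|$. Moreover,

$$\operatorname{tr}(\Pi K\Pi K^\top)\ge\frac{m^2}{3N_AN_B}\sum_{k\le r}\lambda_k^2 .$$

Taking $C_A=C_B=\Pi$ is feasible for $\mathcal I(1,1)$ when $r=N_A$, and for $\mathcal I(\infty,1)$ when $r=N_B$. ■

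### 5.3 Proof of the theorem in section 3

**Proof of Theorem 4.** Let $f(Y)=Y-\mathbb EY$, so that $|f|\le1$. Randomizing each record independently before running a protocol preserves its privacy. We use this in both directions.

*Sufficiency.* Let $g(X)$ be centered, with $|g|\le1$. The curators replace their attributes by independent random signs with conditional means $f(Y)$ and $g(X)$. The new files satisfy Assumption 1 with $\theta=\mathbb E[Yg(X)]$. By Proposition 1, this parameter can be estimated with error at most some $r_N\to0$, with probability tending to one, uniformly over $g$ and the joint law.

For the two designs, use respectively

$$g_h=\frac{\mathbf 1\{c\le X<c+h\}}{P_X([c,c+h))}-\frac{\mathbf 1\{c-h\le X<c\}}{P_X([c-h,c))},$$

$$g_h=\frac{D-P(X_0)}{P(X_0)(1-P(X_0))}\,\mathbf 1\{h\le P(X_0)\le1-h\}.$$

Both functions are centered and bounded. As $h\to0$, $\mathbb E[Yg_h]$ converges to $\theta_{RD}$ in the first case. By bounded convergence, it converges to $\theta_{ATE}$ in the second. Rescale $g_h$ to be bounded by one, and let $h_N\to0$ so slowly that $r_N\sup|g_{h_N}|\to0$. The resulting estimator is consistent.

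*Necessity.* Put $g=\mathbf 1\{X\ge c\}-\mathbb P(X\ge c)$ in the first design and $g=D-P(X_0)$ in the second. Start from files of signs that satisfy Assumption 1. Curator A replaces a sign $y$ by a draw from $(1+yf)P_Y$. Curator B replaces a sign $x$ by a draw from $(1+xg)P_X$.

The marginals are then $P_Y$ and $P_X$, and linked individuals have the joint law $(1+\theta fg)\,P_Y\otimes P_X$. Under this law,

$$\mathbb E[Y\mid X]=\mathbb EY+\theta\operatorname{Var}(Y)\,g(X).$$

The effect of interest equals $\theta\operatorname{Var}(Y)$ in either design. A consistent private estimator of the effect would therefore identify $\theta$ within the same class of protocols, and Theorem 1 applies. ■

## References

[1] A. Auddy, T. T. Cai, and A. Chakraborty. Interaction and minimax rates in differentially private vertical federated linear regression. arXiv:2612.06230, 2026.

[2] Z. Bai and T. Hsing. The broken sample problem. *Probability Theory and Related Fields*, 131:528–552, 2005.

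[3] L. P. Barnes, W.-N. Chen, and A. Özgür. Fisher information under local differential privacy. *IEEE Journal on Selected Areas in Information Theory*, 1(3):645–659, 2020.

[4] J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41(6):1704–1721, 2012.

[5] M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In *Theory of Cryptography Conference*, 2016.

[6] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *Theory of Cryptography Conference*, 2006.

[7] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields*, 176:737–755, 2020.

[8] B. Ghazi, X. Hu, R. Kumar, and P. Manurangsi. On differentially private sampling from Gaussian and product distributions. arXiv:2306.12549, 2023.

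[9] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. In *STOC*, 2019.

[10] I. Haitner, N. Mazor, J. Silbak, and E. Tsfadia. On the complexity of two-party differential privacy. In *STOC*, 2022.

[11] S. Jiao, Y. Wu, and J. Xu. The broken sample problem revisited: Proof of a conjecture by Bai-Hsing and high-dimensional extensions. arXiv:2503.14619, 2025.

[12] K. Kenthapadi, A. Korolova, I. Mironov, and N. Mishra. Privacy via the Johnson–Lindenstrauss transform. *Journal of Privacy and Confidentiality*, 5(1), 2013.

[13] T. Komarova and D. Nekipelov. Identification and formal privacy guarantees. arXiv:2006.14732, version of June 2020.

[14] T. Komarova, D. Nekipelov, and E. Yakovlev. Identification, data combination, and the risk of disclosure. *Quantitative Economics*, 9(1):395–440, 2018.

[15] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

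[16] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan. The limits of two-party differential privacy. In *FOCS*, 2010.

[17] F. McSherry and K. Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

[18] A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19(4):385–403, 2008.

[19] K. Nissim, S. Raskhodnikova, and A. Smith. Smooth sensitivity and sampling in private data analysis. In *STOC*, 2007.

[20] G. Pisier. Grothendieck's theorem, past and present. *Bulletin of the American Mathematical Society*, 49(2):237–323, 2012.

[21] G. Ridder and R. Moffitt. The econometrics of data combination. In *Handbook of Econometrics*, volume 6B. Elsevier, 2007.

[22] A. Smith. Privacy-preserving statistical estimation with optimal convergence rates. In *STOC*, 2011.

[23] Tight bounds for vertically distributed differentially private covariance estimation via a quasi-Gaussian exponential mechanism. arXiv:2612.20070, 2026.
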